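# One recursion for the rates of meta-learners of heterogeneous treatment effects over time

Claude

*Autonomous unpublished manuscript*

## Abstract

Frauen, Hess and Feuerriegel (2025) bound the pointwise risk of five meta-learners for heterogeneous treatment effects over time. Their proof computes the bias of each two-stage learner separately, through long expansions of nested conditional expectations. We give a short proof of all five bounds. The three two-stage learners are instances of one backward recursion, whose bias satisfies a one-step identity. Taking risks directly in this identity makes the expansions unnecessary. We obtain the original rates for every horizon, without Markov or parametric assumptions. The original proof uses three hypotheses in a stronger form than the one printed. We state that form and show by counterexample that the theorem fails if any of the three is left as printed.

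## 1 Introduction

Meta-learners reduce the estimation of heterogeneous treatment effects (HTEs) to regression problems that any machine learning model can solve. For treatments given over time, Frauen et al. (2025), henceforth FHF, study learners based on history adjustment (HA), regression adjustment (RA), inverse propensity weighting (IPW) and doubly robust (DR) adjustment. Their main result, Theorem 1, describes how nuisance errors enter the risk of each learner.

Three features make their proof long. (i) **Separate pseudo-outcomes:** each two-stage learner has its own unbiasedness proof and its own bias calculation. (ii) **Products of weights:** the IPW and DR calculations telescope products of estimated inverse propensities. (iii) **Nested expectations:** these products are carried through one conditional expectation per time step before anything is bounded.

We avoid (i) by leaving the weights of the pseudo-outcome unspecified until the last step. We avoid (ii) and (iii) by bounding the risk one time step at a time.

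Our **contributions** are: (1) We derive the five rates from a one-step identity and Jensen's inequality (Appendices A.1–A.3), using no lemma of FHF and no external oracle inequality. (2) We identify the corrections that the printed statement needs, and we verify the corrected stability condition for linear smoothers (Appendix B). (3) We recover the variance formula in Theorem 2 of FHF from the same recursion.

## 2 Related work

**Meta-learners in the static setting:** Kennedy (2023) splits the error of a pseudo-outcome regression into an oracle error, a smoothed bias and a stability remainder. We use this decomposition, as do FHF, and Appendix B.1 adapts his argument for linear smoothers. An early version of his paper fits propensities and responses on separate samples to obtain a product of mean squared errors, as we do. Curth and van der Schaar (2021) compare the static RA-, IPW- and DR-learners.

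**Remainder formulas in the time-varying setting:** The bias of the DR pseudo-outcome is known to be a sum of error products, weighted by cumulative inverse propensities (Luedtke et al., 2017, Lemma 1; Rotnitzky et al., 2017, Lemma 2; Díaz et al., 2021, Lemma 1). These are the closest earlier results. For the DR-learner, our Lemma 1 is their one-step form, and we claim no novelty for that case. Garriga et al. (2026) combine an exact remainder with fourth-moment rates under regime-specific laws to bound a DR-learner for survival outcomes.

**Recursions in reinforcement learning:** Jiang and Li (2016) write the DR estimator recursively, observe that importance sampling is the case of a zero value function, and derive a variance recursion. Munos et al. (2016) unify off-policy returns through free trace coefficients. Our recursion combines these two ideas.

The simplification here lies in how these ingredients are used. With free weights, one identity gives both unbiasedness and the bias of all three two-stage learners. We bound that identity without solving it, so neither a closed-form remainder nor a change of measure is needed.

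## 3 Problem setup

**Data-generating process:** We observe $n$ i.i.d. trajectories of covariates $X_k$, discrete treatments $A_k$ and real outcomes $Y_k$. The history before the $k$-th treatment is $H_k=(X_{1:k},A_{1:k-1},Y_{1:k-1})$. Fix a time $t$ and a horizon $\tau\ge0$, and put
$$T=t+\tau,\qquad Y=Y_T,\qquad H_{T+1}=(H_T,A_T,Y).$$
Unless stated otherwise, $k$ ranges over $t,\dots,T$. Conditional expectations are assumed to exist and refer to fixed regular conditional distributions. When we condition on a history, the trajectory is a fresh one and all fitted functions are held fixed.

**Causal estimands:** For a treatment sequence $a=(a_t,\dots,a_T)$, let $Y(a)$ be the potential outcome. The conditional average potential outcome (CAPO) is $\mathbb E[Y(a)\mid H_t=h]$. For a second sequence $b$, the conditional average treatment effect (CATE) is
$$\theta(h)=\mathbb E[Y(a)-Y(b)\mid H_t=h].$$

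We state definitions and assumptions for $a$. They apply equally to $b$, and superscripts distinguish the two where needed. Put
$$I_k=\mathbf 1\{A_k=a_k\},\qquad \pi_k(h)=\mathbb P(A_k=a_k\mid H_k=h),$$
$$(P_kf)(h)=\mathbb E[f(H_{k+1})\mid H_k=h,\ A_k=a_k].$$
The response functions are
$$\mu_{T+1}=Y,\qquad \mu_k=P_k\mu_{k+1}.\tag{1}$$
We often omit the argument $H_k$.

**Assumption 1 (Identifiability).** (i) $Y(a)=Y$ on $\{A_{t:T}=a\}$. (ii) $\pi_k>0$ for every $k$. (iii) For every $k$, $Y(a)$ and $A_k$ are independent given $H_k$ on $\{A_{t:k-1}=a_{t:k-1}\}$.

Under Assumption 1, the CAPO equals $\mu_t^a$, and hence $\theta=\mu_t^a-\mu_t^b$. This is the G-formula of Robins (1986), which we prove in Appendix A.1.

## 4 Meta-learners for HTEs over time

### 4.1 Plug-in learners

• **PI-HA-learner.** Let $\hat\delta^a$ estimate $\delta^a(h)=\mathbb E[Y\mid H_t=h,A_{t:T}=a]$. The learner is $\hat\theta_{\text{PI-HA}}=\hat\delta^a-\hat\delta^b$.

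• **PI-RA-learner.** Start from $\hat\mu_{T+1}=Y$. Obtain $\hat\mu_k$ by regressing $\hat\mu_{k+1}(H_{k+1})$ on $H_k$ among the units with $A_k=a_k$. The learner is $\hat\theta_{\text{PI-RA}}=\hat\mu_t^a-\hat\mu_t^b$.

### 4.2 Two-stage learners

Given functions $m_k$ and $w_k$ of $H_k$, define
$$Z_{T+1}=Y,\qquad Z_k=m_k+w_kI_k\,(Z_{k+1}-m_k).\tag{2}$$
A two-stage learner regresses $Z_t^a-Z_t^b$ on $H_t$. Let $\hat\pi_k$ estimate $\pi_k$. Three choices give the learners of FHF.

• **RA-learner.** Take $m_k=\hat\mu_k$, $w_t=1$, and $w_k=0$ for $k>t$. Then $Z_t=I_t\hat\mu_{t+1}+(1-I_t)\hat\mu_t$.

• **IPW-learner.** Take $m_k=0$ and $w_k=1/\hat\pi_k$. Then $Z_t=Y\prod_k I_k/\hat\pi_k$.

• **DR-learner.** Take $m_k=\hat\mu_k$ and $w_k=1/\hat\pi_k$. Then
$$Z_t=Y\prod_{k=t}^T\frac{I_k}{\hat\pi_k}+\sum_{k=t}^T\hat\mu_k\Big(1-\frac{I_k}{\hat\pi_k}\Big)\prod_{\ell=t}^{k-1}\frac{I_\ell}{\hat\pi_\ell}.$$

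The closed forms serve only to match the definitions of FHF, and the proof does not use them. The match is exact except for the RA-learner with $a_t=b_t$. There, the printed formula counts the event $\{A_t=a_t\}$ twice and has conditional mean $(1+\pi_t)\theta$ at the true nuisances. Definition (2) corrects this.

## 5 Theoretical analysis

Fix a set $\mathcal H$ of time-$t$ histories. For a data-dependent function $f$ of the time-$k$ history, define
$$R(f)=\sup_h\mathbb E[f(h)^2].$$
The expectation is over the data, and $h$ ranges over the time-$k$ histories that extend a member of $\mathcal H$. If $\mathcal H=\{h_t\}$, then $R(\hat\theta-\theta)$ is exactly the pointwise risk studied by FHF. As in their paper, $\lesssim$ denotes inequality for large $n$ up to a constant, which may depend on the fixed horizon.

**Assumption 2 (Boundedness).** There is a constant $C$ with $|\mu_k|\le C$ and $0<1/\hat\pi_k\le C$ for all $k$.

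Each response regression and each second-stage regression applies a procedure $\hat{\mathbb E}$ to an estimated target $\hat U$. Let $U$ be the same target computed from the true nuisances. Let $g$ and $B$ be the conditional means of $U$ and $\hat U-U$ given the regressors.

**Assumption 3 (Estimation).** We have $R(\hat\delta-\delta)\lesssim r_{\mathrm{HA}}$ and $R(\hat\pi_k-\pi_k)\lesssim r_{\pi_k}$. Each response regression and each second-stage regression has an oracle rate $r$,
$$R(\hat{\mathbb E}[U]-g)\lesssim r,\tag{3}$$
and is stable,
$$R\big(\hat{\mathbb E}[\hat U]-\hat{\mathbb E}[U]-\hat{\mathbb E}[B]\big)\lesssim r,\qquad R(\hat{\mathbb E}[B])\lesssim R(B).\tag{4}$$
Here $r=r_{\mu_k}$ for the $k$-th response regression and $r=r_{\mathrm{PO}}$ for the second stage. All rates depend on $n$.

**Assumption 4 (Sample splitting).** The response regressions at times $t,\dots,T$ and the second stage use disjoint folds. The propensities are fitted outside the second-stage fold.

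As in the proof of FHF, rates are mean squared error bounds whose constants do not depend on the future history. That proof also uses three hypotheses in a stronger form than the one printed.

1. FHF assume that $\hat\pi_k$ is bounded, but they use a bound on $1/\hat\pi_k$.
2. They state the first stability condition in probability, but they draw a mean-square conclusion from it. We state it in mean square, with Kennedy's term $\hat{\mathbb E}[B]$ where they print $\hat{\mathbb E}[\hat U-U]$. The remainder need only be of the oracle order, not smaller.
3. For the DR-learner, they factor an expectation as if $\hat\pi_k$ and $\hat\mu_k$ were independent, although their folds overlap.

The theorem is false if any one of these is left as printed (Appendix B.2).

**Theorem 1.** *Under Assumptions 1–4,*
$$R(\hat\theta_{\text{PI-HA}}-\theta)\lesssim r^a_{\mathrm{HA}}+r^b_{\mathrm{HA}}+R(\delta^a-\delta^b-\theta),\tag{5}$$
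$$R(\hat\theta_{\text{PI-RA}}-\theta)\lesssim\sum_{k=t}^T\big(r^a_{\mu_k}+r^b_{\mu_k}\big),\tag{6}$$
$$R(\hat\theta_{\mathrm{RA}}-\theta)\lesssim r_{\mathrm{PO}}+\sum_{k=t}^T\big(r^a_{\mu_k}+r^b_{\mu_k}\big),\tag{7}$$
$$R(\hat\theta_{\mathrm{IPW}}-\theta)\lesssim r_{\mathrm{PO}}+\sum_{k=t}^T\big(r^a_{\pi_k}+r^b_{\pi_k}\big).\tag{8}$$
*If $\hat\pi_k$ and $\hat\mu_k$ are also independent for each $k$, for example because the propensities have their own fold, then*
$$R(\hat\theta_{\mathrm{DR}}-\theta)\lesssim r_{\mathrm{PO}}+\sum_{k=t}^T\Big(r^a_{\pi_k}\sum_{j=k}^Tr^a_{\mu_j}+r^b_{\pi_k}\sum_{j=k}^Tr^b_{\mu_j}\Big).\tag{9}$$
*The bounds for the CAPO follow by replacing $\theta$ with $\mu_t^a$ and deleting the terms in $b$.*

*Proof.* See Appendix A.3.

**Interpretation of Theorem 1.** For $\mathcal H=\{h_t\}$, these are the five bounds of FHF, and the last term of (5) is their squared confounding bias. The three two-stage rates have a common origin: time $k$ contributes the bias term $(1-w_k\pi_k)(m_k-\mu_k)$. The IPW-learner makes the first factor small, the RA-learner the second, and the DR-learner both.

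## 6 Inverse variance weights

FHF weight the DR-loss using the following formula, which is also a case of the variance recursion of Jiang and Li (2016).

**Theorem 2.** *Let $Z_t$ be the DR pseudo-outcome at the true nuisances. Suppose that $\operatorname{Var}(\mu_{k+1}\mid H_k,A_k=a_k)=\sigma^2$ for all $k$. Then*
$$\operatorname{Var}(Z_t^a\mid H_t)=\sigma^2\,\mathbb E[V^a\mid H_t],\qquad V^a=\sum_{k=t}^T\prod_{\ell=t}^k\frac{I_\ell}{\pi_\ell^2}.$$
*If the same hypothesis holds for $b$ and $a_t\ne b_t$, then $\operatorname{Var}(Z_t^a-Z_t^b\mid H_t)=\sigma^2\,\mathbb E[V^a+V^b\mid H_t]$.*

*Proof.* See Appendix A.4.

FHF do not state the condition $a_t\ne b_t$. Some such condition is needed, since the contrast vanishes when $a=b$.

**Discussion.** One identity accounts for the rates of all three two-stage learners. **Limitations.** As in FHF, the constants may grow exponentially with the horizon, and stability is a hypothesis on the regression method. We verify it only for linear smoothers. If $\hat\pi_k$ and $\hat\mu_k$ are dependent, our proof gives (9) with each product of rates replaced by $R\big((\hat\pi_k-\pi_k)(\hat\mu_k-\mu_k)\big)$. **Future directions.** Lemma 1 allows arbitrary weights, so it may be useful for studying clipped propensities.

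## References

- A. Curth and M. van der Schaar. Nonparametric estimation of heterogeneous treatment effects: From theory to learning algorithms. *AISTATS*, 2021.
- I. Díaz, N. Williams, K. L. Hoffman and E. J. Schenck. Non-parametric causal effects based on longitudinal modified treatment policies. arXiv:2006.01366, 2021.
- D. Frauen, K. Hess and S. Feuerriegel. Model-agnostic meta-learners for estimating heterogeneous treatment effects over time. *ICLR*, 2025. arXiv:2407.05287.
- T. Garriga, M. Mesinovic, L. De Bretton-Gordon, G. Sanz, A. Brando and T. Zhu. Doubly robust learning of heterogeneous survival treatment effects under time-varying treatments. arXiv:2610.26710, 2026.
- N. Jiang and L. Li. Doubly robust off-policy value evaluation for reinforcement learning. *ICML*, 2016.
- E. H. Kennedy. Towards optimal doubly robust estimation of heterogeneous causal effects. *Electronic Journal of Statistics*, 17(2):3008–3049, 2023. Earlier versions: arXiv:2004.14497.
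- A. R. Luedtke, O. Sofrygin, M. J. van der Laan and M. Carone. Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459, 2017.
- R. Munos, T. Stepleton, A. Harutyunyan and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016.
- J. M. Robins. A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling*, 7:1393–1512, 1986.
- A. Rotnitzky, J. M. Robins and L. Babino. On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582, 2017.

## A Proofs

### A.1 Identifiability

Let $q_k=\mathbb E[Y(a)\mid H_k]$, and consider histories that follow $a$ from time $t$. On these, Assumption 1(i) gives $q_{T+1}=Y$. Parts (ii) and (iii) and the tower property give
$$q_k=\mathbb E[Y(a)\mid H_k,A_k=a_k]=P_kq_{k+1}.$$
This is recursion (1), so $q_t=\mu_t$. ∎

### A.2 Bias of pseudo-outcomes

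**Lemma 1.** *For any $m_k$ and $w_k$ in (2), the bias $\beta_k=\mathbb E[Z_k\mid H_k]-\mu_k$ satisfies $\beta_{T+1}=0$ and*
$$\beta_k=d_k+w_k\pi_k\,P_k\beta_{k+1},\qquad d_k=(1-w_k\pi_k)(m_k-\mu_k).\tag{10}$$

*Proof.* We have $Z_{T+1}=\mu_{T+1}$. Since $H_{k+1}$ contains $(H_k,A_k)$,
$$\mathbb E[Z_{k+1}\mid H_k,A_k=a_k]=P_k(\mu_{k+1}+\beta_{k+1})=\mu_k+P_k\beta_{k+1}.$$
Hence (2) gives $\mathbb E[Z_k\mid H_k]=m_k+w_k\pi_k(\mu_k+P_k\beta_{k+1}-m_k)$. Subtract $\mu_k$. ∎

### A.3 Proof of Theorem 1

We use two properties of $R$:
$$R(f_1+f_2)\le2R(f_1)+2R(f_2),\qquad R(P_kf)\le R(f).$$
The second holds because $\mathbb E[(P_kf)^2]\le P_k\,\mathbb E[f^2]$ pointwise, by Jensen's inequality and Tonelli's theorem.

The three functions on the left-hand sides of (3) and (4) sum to $\hat{\mathbb E}[\hat U]-g$. Each of these regressions therefore satisfies
$$R(\hat{\mathbb E}[\hat U]-g)\lesssim r+R(B).\tag{11}$$

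**PI-HA-learner.** The error is $(\hat\delta^a-\delta^a)-(\hat\delta^b-\delta^b)+(\delta^a-\delta^b-\theta)$, which gives (5).

**PI-RA-learner.** Put $e_k=\hat\mu_k-\mu_k$, so that $e_{T+1}=0$. The $k$-th response regression has $g=\mu_k$ and $B=P_ke_{k+1}$. By (11) and backward induction,
$$R(e_k)\lesssim r_{\mu_k}+R(e_{k+1})\lesssim\sum_{j=k}^Tr_{\mu_j}.\tag{12}$$
The error of the learner is $e_t^a-e_t^b$, which gives (6).

**Two-stage learners.** At the true nuisances, each learner has $m_k=\mu_k$ or $w_k=1/\pi_k$. Every $d_k$ then vanishes, so the oracle pseudo-outcome is unbiased by (10). The second stage thus has $g=\theta$ and $B=\beta_t^a-\beta_t^b$, where $\beta_k$ is computed from the fitted nuisances.

The fitted weights $w_k$ are bounded, so (10) gives $R(\beta_k)\lesssim R(d_k)+R(\beta_{k+1})$. By backward induction and (11),
$$R(\hat\theta-\theta)\lesssim r_{\mathrm{PO}}+\sum_{k=t}^T\big(R(d_k^a)+R(d_k^b)\big).\tag{13}$$
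It remains to read off $d_k$, using $|1-\pi_k/\hat\pi_k|\le C|\hat\pi_k-\pi_k|$ and (12):

| Learner | Bound on $\lvert d_k\rvert$ | Bound on $R(d_k)$, up to a constant |
|---|---|---|
| RA | $\lvert e_k\rvert$ | $\sum_{j\ge k}r_{\mu_j}$ |
| IPW | $C^2\lvert\hat\pi_k-\pi_k\rvert$ | $r_{\pi_k}$ |
| DR | $C\lvert\hat\pi_k-\pi_k\rvert\,\lvert e_k\rvert$ | $r_{\pi_k}\sum_{j\ge k}r_{\mu_j}$ |

In the last row, independence lets the mean square factor at each fixed history. Substituting the rows into (13) gives (7), (8) and (9). For the CAPO, omit the terms in $b$ throughout. ∎

### A.4 Proof of Theorem 2

Put $v_k=\operatorname{Var}(Z_k\mid H_k)$, so that $v_{T+1}=0$. At the true nuisances, Lemma 1 gives $\mathbb E[Z_k\mid H_k]=\mu_k$, and (2) reads
$$Z_k-\mu_k=\frac{I_k}{\pi_k}\big[(Z_{k+1}-\mu_{k+1})+(\mu_{k+1}-\mu_k)\big].$$
Square both sides. The cross term has mean zero given $H_{k+1}$, so
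$$v_k=\mathbb E\big[I_k\pi_k^{-2}(v_{k+1}+\sigma^2)\mid H_k\big].$$
Iterating proves the first claim. If $a_t\ne b_t$, then $I_t^aI_t^b=0$. Hence $(Z_t^a-\mu_t^a)(Z_t^b-\mu_t^b)=0$, and the variances add. ∎

## B Mathematical details regarding the assumptions

This appendix is not used in the proof of Theorem 1.

### B.1 Linear smoothers are stable

Let $\mathcal H$ contain all histories. Let $\hat{\mathbb E}[U](h)=\sum_is_i(h)U_i$, where the weights depend only on the regressors $H^{(i)}$ of the units in the regression. Suppose that, for a constant $K$,

- $\sum_i|s_i(h)|\le K$ for all $h$;
- $\sup_h\mathbb E\sum_is_i(h)^2\lesssim r$;
- the conditional variance of $\hat U-U$ is at most $K$.

The second condition follows from (3) whenever the conditional variance of $U$ is bounded away from zero. We show that (4) holds.

The stability remainder is $\sum_is_i(h)\{\hat U_i-U_i-B(H^{(i)})\}$. Given the regressors and the other folds, its terms are independent and centred. Its mean square is therefore at most $K\,\mathbb E\sum_is_i(h)^2\lesssim r$.

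By Cauchy–Schwarz, $\hat{\mathbb E}[B](h)^2\le K\sum_i|s_i(h)|\,B(H^{(i)})^2$. The function $B$ is independent of the fitting fold, so the expectation is at most $K^2R(B)$. ∎

### B.2 The printed hypotheses do not suffice

Take $\tau=0$, no covariates, $a=1$ and $b=0$. Let $A$ be a fair coin, independent of $Y=Y(0)=Y(1)\sim\mathrm{Unif}[0,2]$. Then $\theta=0$. Use a nuisance fold and a second-stage fold, each of size $n$.

Let $G$ be an event of probability $n^{-1/2}$ determined by the nuisance fold. Define the nuisance estimators as follows.

- Off $G$, both estimated propensities equal $1/2$, and the response regressions return the sample mean in each arm (zero if the arm is empty).
- On $G$, we set $\hat\pi^a=p$ and $\hat\pi^b=1-p$, and the response regressions return zero.

Unless stated otherwise, the second stage is the sample mean. The rate conditions hold with $r_\mu=r_\pi=n^{-1/2}$ and $r_{\mathrm{PO}}=n^{-1}$. Thus (8) would give an IPW risk of $O(n^{-1/2})$, and (9) would give a DR risk of $O(n^{-1})$.

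All nuisance estimates are bounded, and all estimated targets are consistent in probability. The response regressions are stable because their targets are exact. For the sample mean, $\hat{\mathbb E}[B]=B$, the remainder printed by FHF is zero, and the remainder $\Delta$ in (4) satisfies $\mathbb E\Delta^2\le n^{-1}\mathbb E(\hat U-U)^2$. On $G$, the IPW and DR pseudo-outcomes coincide and have mean
$$c(p)=\frac1{2p}-\frac1{2(1-p)}.$$

**Unbounded inverse propensities.** Take the IPW-learner with $p=n^{-1/4}$. Then $\Delta=0$ off $G$, and $\mathbb E\Delta^2\lesssim n^{-3/2}p^{-2}=n^{-1}$. Stability therefore holds both in probability and in mean square. Yet the risk is at least $n^{-1/2}c(p)^2\to1/4$, so (8) fails.

**Stability only in probability.** Take the IPW-learner with $p=1/4$. Let the second stage return $n$ if some label exceeds $5$, and the sample mean otherwise. The oracle labels lie in $[-4,4]$ and $B=\frac43\mathbf 1_G$, so (3) and the second part of (4) still hold. Both versions of the stability remainder vanish off $G$, so they tend to zero in probability under any normalization. On $G$, each label exceeds $5$ with probability $3/16$. The risk is thus at least $\frac3{16}n^{3/2}$, so (8) fails.

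**Shared nuisance folds.** Take the DR-learner with $p=1/4$. Here $\mathbb E(\hat U-U)^2\to0$, so $\mathbb E\Delta^2=o(n^{-1})$ and stability holds in both senses. Assumptions 1–4 all hold, as does the sample splitting scheme printed by FHF. Yet the risk is at least $n^{-1/2}c(1/4)^2=\frac{16}9n^{-1/2}$, so (9) fails without independence.
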